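# A short proof of the termination of policy iteration for zero-sum stochastic games with mean payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the algorithm of Cochet-Terrasson and Gaubert, for mean payoff stochastic games with perfect information and finite state and action spaces, never selects a strategy twice. No irreducibility is assumed. We show that, as long as the mean payoff is unchanged, each bias vector is the greatest sub-harmonic minorant of one fixed vector, and so is determined by the current strategy.

**Une preuve courte de la terminaison de l'itération sur les politiques pour les jeux stochastiques à somme nulle avec gain moyen**

**Résumé.** Nous démontrons de façon courte et autonome que l'algorithme de Cochet-Terrasson et Gaubert, pour les jeux stochastiques finis à information parfaite avec gain moyen, ne revient jamais à une stratégie déjà rencontrée. Aucune irréductibilité n'est supposée.

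## Version abrégée en français

Soit $g$ une application croissante de $\mathbb R^n$ dans lui-même, commutant avec l'addition des constantes et possédant un point fixe. Notons $Q_gu$ le plus grand vecteur $x$ tel que $x\le u$ et $x\le g(x)$. Lorsque $g$ est convexe et que $g(u)\le u$, on retrouve la réduite employée dans [4] (Théorème 1).

Posons $v=Q_gu$, et soit $g'$ une application de la même classe que $g$, telle que $g'_i(v)<v_i$ dès que $g'_i\ne g_i$. Alors $Q_{g'}u=Q_{g'}v$, même sans convexité (Lemme 1). Des itérations dégénérées consécutives calculent donc les plus grandes minorantes sous-harmoniques d'un même vecteur. Comme ces minorantes décroissent strictement, aucune stratégie ne peut réapparaître (Théorème 2).

## 1. Introduction

Call a map from $\mathbb R^n$ to $\mathbb R^n$, or to $\mathbb R$, *topical* if it preserves the coordinatewise order and satisfies $f(x+s)=f(x)+s$ for every scalar $s$ (added to all coordinates). Such a map is nonexpansive in the sup-norm. Call it *polyhedral* if it is affine on each member of some finite family of polyhedra with union $\mathbb R^n$.

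A *half-line* $w(t)=v+t\eta$ has *slope* $\eta$ and *bias* $v$. It is *invariant* under a topical self-map $f$ if $f(w(t))=w(t+1)$ for large $t$, and *super-invariant* if $f(w(t))\le w(t+1)$ for large $t$. In the first case, the iterates of $f$ satisfy $f^m(w(t))=w(t+m)$, so by nonexpansiveness $\chi(f):=\lim_m f^m(x)/m$ exists and equals $\eta$ for every $x$. In the second case $f^m(w(t))\le w(t+m)$, so $\chi(f)\le\eta$ whenever $\chi(f)$ exists. By a theorem of Kohlberg [11], every polyhedral topical self-map has an invariant half-line.

When $f$ is the dynamic programming operator of a finite zero-sum stochastic game with perfect information, $\chi(f)$ is the vector of mean payoff values. Policy iteration was introduced by Howard [10] for one player, and adapted by Hoffman and Karp [9] to irreducible games. Without irreducibility, a change of strategy may leave the slope unchanged, and a careless choice of the next bias may lead to a cycle. Cochet-Terrasson and Gaubert [4], building on the deterministic case [5, 7], obtain the next bias by reducing the previous one with respect to a set of *critical nodes*. Their main theorem states that no strategy is then repeated.

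The proof is outlined in [4] and given in full by Akian, Cochet-Terrasson, Detournay and Gaubert [1, §4.3]. It follows three objects: the slope, the bias and the critical set. At constant slope, one shows that the bias decreases, that the critical sets are nested, and that the bias does not move on the new critical set. One concludes with the spectral theory of convex topical maps of Akian and Gaubert [2].

In this note, we replace that analysis by one identity, formula (7) below: at constant slope, successive reductions amount to a single one, applied to the first bias. Its proof (Lemma 1) uses neither convexity nor Markov chains, and the critical sets of different strategies are never compared. Critical nodes serve only to check that our reduction is the one of [4]. We prove this as well (Theorem 1), so that only elementary facts about convex functions and finite stochastic matrices are assumed.

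Several ingredients are known. Theorem 1 and Corollary 1 are, in substance, results of [2, 4], and we prove them with the tools of [2], namely subgradients and the maximum principle. The description of the reduction as a limit of iterates comes from [2, Lemma 3.3]. Lemma 1 is an order-reversed variant, with an obstacle, of the fact that strict switches increase a least fixed point. Baldan, Eggert, König and Padoan [3, Lemma 3.12] derive that fact from their approximation theory of nonexpansive maps, and related arguments appear in [8, 12]. Our direct proof uses the classical device of Perron's method, the maximum of two subsolutions. The contribution of this note is the identity (7) and the resulting proof of termination.

## 2. Sub-harmonic minorants and policy iteration algorithm

Let $g$ be a topical self-map of $\mathbb R^n$. A vector $x$ is *sub-harmonic*, *harmonic* or *super-harmonic* for $g$ according as $x\le g(x)$, $x=g(x)$ or $x\ge g(x)$. Suppose that $g$ has a harmonic vector $h$. For **any** $u\in\mathbb R^n$, set

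$$Q_gu:=\sup\{x\in\mathbb R^n \mid x\le u,\ x\le g(x)\}. \tag{1}$$

This set contains $h-s$ for large $s$, and its supremum is sub-harmonic because $g$ preserves the order. Thus $Q_gu$ is the greatest sub-harmonic minorant of $u$.

If $u$ is super-harmonic, the sequence $g^m(u)$ is nonincreasing and bounded below by $Q_gu$. Its limit is a harmonic minorant of $u$, and so is at most $Q_gu$. Hence

$$g(u)\le u\quad\Longrightarrow\quad Q_gu=\lim_{m\to\infty}g^m(u)\le g(u),\ \text{ and } Q_gu \text{ is harmonic}. \tag{2}$$

Termination rests on the following lemma.

**Lemma 1.** *Let $g,g'$ be topical self-maps of $\mathbb R^n$, each having a harmonic vector. Let $u\in\mathbb R^n$ and $v=Q_gu$. Suppose that, for every $i$, either $g'_i=g_i$ as functions, or $g'_i(v)<v_i$. Then $Q_{g'}u=Q_{g'}v$.*

*Proof.* Put $x=Q_{g'}u$. As $v\le u$, it suffices to prove that $x\le v$. Let $J=\{i\mid g'_i\ne g_i\}$, let $s$ be the least nonnegative number such that $x-s\le v$ on $J$, and let
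$$y=\max(v,\,x-s)\le u .$$
If $y_i=v_i$, then $y_i\le g_i(v)\le g_i(y)$. Otherwise $i\notin J$, and
$$y_i=x_i-s\le g'_i(x-s)=g_i(x-s)\le g_i(y).$$
So $y$ is sub-harmonic for $g$. The maximality of $v$ gives $y\le v$, that is, $x\le v+s$. If $s$ were positive, some $i\in J$ would satisfy
$$v_i+s=x_i\le g'_i(x)\le g'_i(v)+s<v_i+s .$$
Hence $s=0$. ∎

We next identify $Q_g$ with the reduction of [4]. Suppose that the coordinates of $g$ are convex, and let $\partial g(x)$ be the set of matrices $M$ such that $g(y)-g(x)\ge M(y-x)$ for all $y$. Its elements are obtained by choosing independently, for each row $M_i$, a subgradient of $g_i$ at $x$, so it is nonempty. Taking $y=x\pm1$ and $y=x-e_j$, where $e_j$ is a basis vector, shows that these matrices are stochastic. Let $C(x)$ be the set of nodes that are recurrent for at least one $M\in\partial g(x)$. The *critical nodes* of $g$ are the elements of $C(h)$, where $h$ is harmonic.

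**Theorem 1** (cf. [2, 4]). *Let $g$ be a convex topical self-map of $\mathbb R^n$ with a harmonic vector $h$. The set $C=C(h)$ does not depend on $h$. If $u$ is super-harmonic, each of the following conditions holds for $v=Q_gu$ and for no other vector:*

1. *$v$ is harmonic and $v=u$ on $C$;*
2. *$v$ is the least super-harmonic vector such that $v\ge u$ on $C$;*
3. *$v=u$ on $C$ and $g(v)=v$ outside $C$.*

*Proof.* Let $x$ be sub-harmonic, $z$ super-harmonic, and $M\in\partial g(x)$. Then

$$M(z-x)\le g(z)-g(x)\le z-x. \tag{3}$$

Let $F$ be a recurrence class of $M$. Multiplying (3) by the invariant probability vector with support $F$ shows that both inequalities are equalities on $F$. For $i\in F$, the first equality makes $M_i$ a subgradient of $g_i$ at $z$, and the second forces $g_i(z)=z_i$. Completing these rows to a matrix of $\partial g(z)$ keeps $F$ a recurrence class. Thus $C(x)\subset C(z)$. In particular, $C(h)$ is the same for all harmonic $h$, and $C(x)\subset C$ for all sub-harmonic $x$. The choice $x=h$ also gives:

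(a) *if $z$ is super-harmonic, then $g(z)=z$ on $C$.*

By (3), the chain $M$ cannot leave the set of nodes at which $z-x$ is minimal. This set therefore contains a recurrence class, and so meets $C(x)\subset C$. Hence:

(b) *if $x$ is sub-harmonic, $z$ is super-harmonic and $x\le z$ on $C$, then $x\le z$.*

Now let $v=Q_gu$. Applying (a) to the super-harmonic vectors $g^m(u)$, we see from (2) that $v$ is harmonic and equal to $u$ on $C$. By (b), conditions 1 and 2 both characterize $v$.

Clearly $v$ satisfies condition 3. If $y$ does too, then $\max(y,v)$ is sub-harmonic and equal to $v$ on $C$, so $y\le v$ by (b). On $C$ we then have $g(y)\le g(v)=v=y$. Thus $y$ is super-harmonic, and (b) gives $v\le y$. ∎

We pass to half-lines as in [4]. Let $g$ be a polyhedral topical self-map with an invariant half-line of slope $\eta$. For each $x$, the function $t\mapsto g(x+t\eta)-(t+1)\eta$ is affine for large $t$. It is also bounded as $t\to+\infty$, by nonexpansiveness and comparison with the invariant half-line. It is therefore eventually constant, which defines a map $\bar g$ by

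$$g(x+t\eta)=\bar g(x)+(t+1)\eta\qquad\text{for large } t. \tag{4}$$

The map $\bar g$ is topical, it is convex if $g$ is, and $\bar g_i$ depends only on $g_i$ and $\eta$. A half-line $w(t)=v+t\eta$ is invariant (resp. super-invariant) under $g$ exactly when $v$ is harmonic (resp. super-harmonic) for $\bar g$. In particular $\bar g$ has a harmonic vector, and we may set
$$(Q_gw)(t):=Q_{\bar g}v+t\eta .$$
All invariant half-lines of $g$ have slope $\chi(g)=\eta$, so (2) and Theorem 1 give the following.

**Corollary 1.** *Let $g$ be a polyhedral topical self-map with an invariant half-line, and let $w$ be a super-invariant half-line of slope $\chi(g)$. Then $Q_gw$ is invariant. If $g$ is convex, $Q_gw$ is the only invariant half-line that agrees with $w$ at the critical nodes of $\bar g$.*

Consider now a self-map $f$ of $\mathbb R^n$ with coordinates

$$f_i(x)=\min_{a\in A_i}f_i^a(x), \tag{5}$$

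where the sets $A_i$ are finite and nonempty, and the maps $f_i^a:\mathbb R^n\to\mathbb R$ are polyhedral and topical. A *strategy* is an element $\sigma$ of $\prod_iA_i$, and $f^{(\sigma)}$ is the map with coordinates $f_i^{\sigma(i)}$. In [4], the $f_i^a$ are also convex. By Corollary 1, the following is then exactly the algorithm of that paper.

**Algorithm 1** (Cochet-Terrasson and Gaubert [4]). Write $w^k(t)=v^k+t\eta^k$.

1. Take any strategy $\sigma_1$ and any invariant half-line $w^1$ of $f^{(\sigma_1)}$. Put $k=1$.
2. If $w^k$ is invariant under $f$, return it.
3. Otherwise, choose $\sigma_{k+1}$ so that each $\sigma_{k+1}(i)$ attains the minimum (5) at $x=w^k(t)$ for all large $t$. Keep $\sigma_{k+1}(i)=\sigma_k(i)$ whenever $\sigma_k(i)$ has this property.
4. Find an invariant half-line $w$ of $f^{(\sigma_{k+1})}$. If its slope differs from $\eta^k$, put $w^{k+1}=w$. If not, the iteration is called *degenerate*, and $w^{k+1}=Q_{f^{(\sigma_{k+1})}}w^k$.
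5. Replace $k$ by $k+1$ and return to Step 2.

**Theorem 2.** *Let $f$ be as in (5). Assume that the maps $f_i^a$ are convex or, more generally, that every $f^{(\sigma)}$ has an invariant half-line. Then Algorithm 1 is well defined and, whatever choices are made, it never selects the same strategy twice. It therefore returns an invariant half-line of $f$ after selecting at most $\prod_i|A_i|$ strategies.*

*Proof.* Assume that every $f^{(\sigma)}$ has an invariant half-line. Suppose that $w^k$ is invariant under $f^{(\sigma_k)}$ and that Step 3 is reached. The functions $t\mapsto f_i^a(w^k(t))$ are eventually affine, so any two of them are eventually equal or eventually strictly ordered. Step 3 can thus be carried out, and for each $i$,

$$\sigma_{k+1}(i)=\sigma_k(i)\qquad\text{or}\qquad f_i^{(\sigma_{k+1})}(w^k(t))<w_i^k(t+1)\ \text{ for large }t. \tag{6}$$

The second case occurs for some $i$, since the test in Step 2 failed. By (6), $w^k$ is super-invariant under $f^{(\sigma_{k+1})}$. So, by Corollary 1, Step 4 yields an invariant half-line of this map, and
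$$\eta^{k+1}=\chi(f^{(\sigma_{k+1})})\le\eta^k .$$

Suppose that $\eta^p=\dots=\eta^q$ with $p<q$. For $p\le k\le q$, let $g^{[k]}$ be the map associated with $f^{(\sigma_k)}$ by (4). The vector $v^k$ is harmonic for $g^{[k]}$. For $p\le k<q$, we have $v^{k+1}=Q_{g^{[k+1]}}v^k\le v^k$, and (6) gives, for each $i$,
$$g_i^{[k+1]}=g_i^{[k]}\qquad\text{or}\qquad g_i^{[k+1]}(v^k)<v_i^k .$$
We claim that

$$v^k=Q_{g^{[k]}}v^p\qquad(p\le k\le q). \tag{7}$$

This holds for $k=p$ because $v^p$ is harmonic for $g^{[p]}$. If it holds for some $k<q$, Lemma 1 with $u=v^p$ gives $Q_{g^{[k+1]}}v^p=Q_{g^{[k+1]}}v^k=v^{k+1}$. This proves (7).

Now suppose that $\sigma_p=\sigma_q$ with $p<q$. Then $\eta^p=\eta^q$, and all the intermediate slopes are equal by monotonicity. As $g^{[q]}=g^{[p]}$, formula (7) gives $v^q=v^p$. But at a node $i$ where $\sigma_{p+1}(i)\ne\sigma_p(i)$, (2) gives
$$v_i^q\le v_i^{p+1}\le g_i^{[p+1]}(v^p)<v_i^p,$$
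a contradiction. So no strategy is repeated.

It remains to see that a convex polyhedral topical map $g$, such as $f^{(\sigma)}$ in the convex case, has an invariant half-line. This is the classical one-player result [6], and it also follows from what we have just proved.

First take an affine map $x\mapsto r+Px$ with $P$ stochastic. The powers of $P$ are bounded, so $\mathbb R^n=\ker(I-P)\oplus\operatorname{im}(I-P)$. Writing $r=\eta+(I-P)v$ with $P\eta=\eta$ gives the invariant half-line $v+t\eta$.

In general, each $g_i$ is a maximum of finitely many affine functions with stochastic gradients. Hence $x\mapsto-g(-x)$ has the form (5), with every strategy giving an affine map of the kind just treated. Algorithm 1 thus returns an invariant half-line $w$ of $x\mapsto -g(-x)$, and $-w$ is invariant under $g$. ∎

The proof uses Step 3 only through (6) and the fact that some action changes. Theorem 2 therefore remains true if Step 3 makes any nonempty set of strictly improving switches, whether or not they attain the minimum in (5).

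*Example 1.* The strict inequality in Lemma 1, which comes from the rule for ties in Step 3, cannot be relaxed. Let $g(x)=(x_1,x_1)$ and $u=(0,1)$, so that $v=Q_gu=(0,0)$.

For $g'(x)=(x_1,\tfrac12(x_1+x_2)-1)$, we have $g'_2(v)<v_2$. The sub-harmonic vectors of $g'$ are those with $x_2\le x_1-2$, and $Q_{g'}u=Q_{g'}v=(0,-2)$, as the lemma predicts.

For $g'(x)=(x_1,x_2)$, the second coordinate is changed although $g'_2(v)=v_2$. Then $Q_{g'}u=u$ differs from $Q_{g'}v=v$.
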